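# Optimal Sampling from Score-Labelled Reference Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a density $p$ on $\mathbb R^d$ can be reproduced from $n$ reference samples that carry their exact scores. Let $\log p$ have Hölder smoothness $\beta$, and let $h_n(x)$ be the radius of the ball around $x$ with mass $1/n$. We prove that:
(i) at every target, the local minimax risk in squared Hellinger distance is $\int h_n^{2\beta}p$, up to logarithms and an additive cost for mode weights, with no condition on stiffness, barriers or tails;
(ii) near a $k$-dimensional manifold, scores improve the exponent of the rate from at most $2\beta/(2\beta+k)$ to $\min(1,2\beta/k)$;
(iii) for Lipschitz scores, a diffusion sampler based on a new Residual Score Identity removes all logarithms; and
(iv) for $\beta=2$ and $d\ge5$, the training-free blend of the Tweedie and target score estimators is already optimal at every target, without early stopping.

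## 1. Introduction

| Symbol | Meaning |
|---|---|
| $p$, $s=\nabla\log p$ | target density on $\mathbb R^d$ and its clean score |
| $p_v$, $s_v$ | density and score after adding Gaussian noise of variance $v$ |
| $\beta$, $\alpha=\beta-1$ | smoothness of $\log p$ and of $s$ |
| $N_{\rm ref}=2n$ | size of the reference set |
| $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ | squared Hellinger distance |
| $h_n(x)$ | resolution of the reference set at $x$ |
| $R_n(p)$, $W_n(p)$ | resolution term and weight term, see (3.2) |
| $\mathfrak M_n(p)$, $\mathfrak M_n^0(p)$ | local minimax risk with and without scores |

In molecular simulation and PDE-constrained inference, a stored sample usually comes with the gradient of the log-density at that sample. Duston and Bui-Thanh [1] use such a reference set to drive a diffusion sampler. They blend the Tweedie estimator, which uses only locations, with an estimator from the Target Score Identity (TSI) [3], which uses the scores. In their experiments the Tweedie sampler collapses onto the references, while the blend fills in thin manifolds and keeps the weights of separated modes.

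Their theory concerns the variance of two particular estimators at one query. It leaves open how good the generated distribution is, how good it could be, and whether a better use of the locations alone could do as well.

We answer these questions. Without scores, an estimator must average over many references, so its bandwidth is much larger than their spacing. With scores, the attainable bandwidth is the spacing itself. Interpolating the score does not by itself give this. At spacing $h$ an interpolant has error $h^{\beta-1}$ rather than $h^\beta$, and the usual passage from a score error to a distributional error costs an isoperimetric constant, which can be arbitrarily large. We remove both losses.

The contributions are the following.

- First, in Section 3.2, we give the risk at each individual target (Theorem 3.1). Only the top-order derivative of $\log p$ is constrained. The target may lie in an extremely thin curved tube, or have extremely high barriers.
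- Second, in Section 3.3, we attain this risk by a multiscale blend. It counts references at the coarsest scale and uses score residuals at all finer scales.
- Third, in Sections 3.4 and 3.5, we derive an exact identity that contains the scalar and matrix blends, and whose variance vanishes for a perfect pilot score. It yields a diffusion sampler with no logarithmic loss (Theorem 3.6). We also prove that the simple blend is optimal for $\beta=2$ and $d\ge5$ (Theorem 3.7).
- Finally, in Sections 3.6 and 4, we deduce guarantees for posteriors, thin manifolds and low temperatures, and the exact minimax rate for sub-Gaussian targets.

**Note on scope.** The results are statistical. The dimension is fixed, scores are exact, and reverse SDEs are solved in continuous time.

## 2. Relation to Prior Work

The TSI and its convex combinations with Tweedie's formula appear in [3]. Variance-minimizing scalar weights were derived in [1, 4], and matrix weights in [2, 5]. Affine pooling across noise levels is studied in [6]. These works optimize within a family of score estimators. We know of no earlier bound that applies to all procedures using a score-labelled reference set, and of no proof that scores improve the minimax rate of generation.

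Minimax theory for diffusion models treats unlabelled samples [7, 8, 9], as does density estimation near manifolds [10]. The benchmark there is the classical rate $n^{-2\beta/(2\beta+d)}$. The dependence of score matching on isoperimetry was identified in [11], and [12] shows that initializing at data can overcome it. Force-based density estimators are established tools in molecular simulation [13, 14], where the emphasis is on variance and empirical efficiency.

The closest sharp results concern function recovery. Krieg and Sonnleitner [19] characterize recovery from exact function values on convex domains by a norm of the distance to the nodes, and $R_n$ is an analogue of that norm. Regression with noisy derivative data is treated in [20]. In our problem only gradients are seen, and the design distribution is the unknown itself and may be degenerate.

We borrow several ideas. Correcting an interpolant by Monte Carlo at many scales is the method of Heinrich [18]. Control variates from a Poisson equation go back to [15], and are combined with sample splitting in [16]. Their gradients are bounded by synchronous coupling as in [17]. We also use sample compression [23], Assouad's method [24] and Girsanov's theorem as in [25]. The geometric input is the decomposition of semialgebraic sets into L-regular cells [21, 22].

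## 3. Theory: From Exact Identities to Optimal Samplers

### 3.1 Sampling from a score-labelled reference set

Fix $\beta>1$, and write $\alpha=\beta-1=j+\gamma$ with $j$ an integer and $0<\gamma\le1$. For a vector field $b$, let
$$[b]=\sup_{x\ne x'}\frac{\|D^jb(x)-D^jb(x')\|}{|x-x'|^\gamma}.$$
Let $\mathcal P_\beta$ be the set of positive densities with $[s]\le1$. Any other finite bound reduces to this one by dilation. Adding a polynomial of degree less than $\beta$ to $\log p$ leaves $[s]$ unchanged, however large its coefficients are.

The data are $2n$ independent draws from $p$, with $n\ge2$, each labelled by its score. We split them into a *pilot block* $x_1',\dots,x_n'$ and a *main block* $x_1,\dots,x_n$. An estimator returns a distribution $\hat p$. For a sampler, $\hat p$ is the law of a generated point given the data.

Constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $d$ and $\beta$ unless we say otherwise. Data-dependent choices are made measurably.

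To measure the difficulty of one target, let $\mathcal U(p)$ consist of the densities $q$ with
$$\tfrac12\le q/p\le2,\qquad[\nabla\log(q/p)]\le\tfrac12 .$$
If $\beta\ge2$, we also require $\nabla\log(q/p)$ to be $\frac12$-Lipschitz. Set
$$\mathfrak M_n(p)=\inf_{\hat p}\sup_{q\in\mathcal U(p)}\mathbb E_qH^2(\hat p,q).\tag{3.1}$$
The estimators in this infimum may know $p$. Let $\mathfrak M_n^0(p)$ be the same quantity for estimators that see only the locations.

### 3.2 The resolution of a reference set

Define $h_n(x)=\sup\{\rho\le1:p(B(x,\rho))\le1/n\}$ and
$$R_n(p)=\int h_n^{2\beta}\,p,\qquad W_n(p)=\sum_Q\min\{p(Q),1/n\},\tag{3.2}$$
where $Q$ runs over the unit lattice cubes. The function $h_n$ is positive and 1-Lipschitz. It is the typical distance to the nearest reference, capped at one. The number $nW_n\ge1$ is comparable to the expected number of unit cubes containing a reference.

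**Theorem 3.1 (Risk at every target).** *Let $\Lambda\ge2$ and $\ell=\log(n\Lambda)$.*

*(a) For every $p\in\mathcal P_\beta$ with $p\le\Lambda$, Algorithm 1, which is given only the data, $\beta$ and $\Lambda$, satisfies*
$$\mathbb EH^2(\hat p,p)\lesssim\ell^C\big(R_n(p)+W_n(p)\big).$$

*(b) For every $p$ with $[s]\le\frac12$ and $p\le\Lambda/2$, and every $n\ge n_0(d,\beta)$,*
$$\boxed{\,R_n(p)\ \lesssim\ \mathfrak M_n(p)\ \lesssim\ \ell^C\big(R_n(p)+W_n(p)\big).}$$

*Proof.* Part (a) follows from Propositions 3.3 and 3.4 below. So does the upper bound in (b), because the functional $\Phi_n$ in those propositions satisfies $\Phi_n(q)\le2\Phi_n(p)$ on $\mathcal U(p)$. The lower bound is Proposition 3.2(a) with $h=h_n$. ∎

**Proposition 3.2 (Lower bounds).** *There is $c_0>0$ with the following property. Let $[s]\le\frac12$, and let $h:\mathbb R^d\to(0,1]$ be 1-Lipschitz with $p(B(x,h(x)))\le c_0$ for all $x$.*

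*(a) If $n\,p(B(x,h(x)))\le1$ for all $x$, then $\mathfrak M_n(p)\gtrsim\int h^{2\beta}p$.*

*(b) If $n\,h(x)^{2\beta}p(B(x,h(x)))\le1$ for all $x$, then $\mathfrak M_n^0(p)\gtrsim\int h^{2\beta}p$.*

*Proof.* See Appendix B.4. ∎

The proof of (a) is unchanged if the references also carry unnormalized energies and any higher derivatives that exist. Part (b) covers every method that fits proxy scores to the locations.

**Remark.** The term $W_n$ cannot be dropped. Take $\beta>4$ and
$$p\propto\exp\{-n^2((x_1^2-1)^2+x_2^2+\dots+x_d^2)\}.$$
Then $W_n\asymp1/n$, while $R_n$ is smaller by a power of $n$. Multiply $p$ by $1\pm cn^{-1/2}\psi$ and normalize, where the smooth function $\psi$ equals one near one well and zero near the other. With probability tending to one, no label changes. The two laws of the locations have bounded Kullback–Leibler divergence, so $\mathfrak M_n(p)\gtrsim1/n$.

### 3.3 A multiscale blend for stiff targets

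Choose a *pilot* $\varphi$ with $[\nabla\varphi]\le1$ and $\nabla\varphi=s$ on the pilot block. One exists, since $\log p$ qualifies. The residual $r=s-\nabla\varphi$ has $[r]\le2$, vanishes on the pilot block, and is observed on the main block. Put $\omega=e^\varphi$, and let $\omega(\cdot\mid A)$ be its normalized restriction to a bounded set $A$.

Suppose that $\omega$ satisfies a Poincaré inequality on a bounded open set $A$, and let $A'$ be measurable. By the Riesz representation theorem there is a field $U_{A,A'}$ of least $L^2(A,\omega)$ norm such that
$$\int_A\big(\mathbf 1_{A'}-\omega(A'\mid A)\big)\psi\,\omega=\int_AU_{A,A'}\cdot\nabla\psi\;\omega\tag{3.3}$$
for all bounded $\psi\in C^1(A)$ with bounded gradient. This field is determined by the pilot. Taking $\psi=p/\omega$ gives
$$p(A\cap A')=\omega(A'\mid A)\,p(A)+\int_AU_{A,A'}\cdot r\;p.\tag{3.4}$$
Thus the mass of $A$ can be divided among its subsets by averaging residuals. Appendix B.1 supplies sets, called *bricks*, on which the Poincaré inequality holds regardless of stiffness.

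Let $\rho_j=2^{-j}$, and say that a dyadic cube of side $\rho_j$ has level $j$. A cube is *occupied* if it contains a pilot point. It is *active* if it is an occupied unit cube or a child of an occupied cube of level at least zero. Put $\delta=1/(\Lambda n^2)$ and $j_*=\lceil\log_2n\rceil$.

**Algorithm 1 (Multiscale blend).**

1. In each occupied unit cube $Q$, form the set $S_Q$ of Lemma B.3. Cut it into slices $T$ by Lemma B.2.
2. For each $j\le j_*$, each active cube $Q$ of level $j$ and each slice $T$, split $T\cap Q$ into bricks and one remainder by Lemma B.1. The pieces of positive volume are the *atoms* $\mathcal A_j$.
3. For $A\in\mathcal A_0$, let $\hat P_0(A)$ be the fraction of the main block in $A$.
4. For $A'\in\mathcal A_{j+1}$, let $U_{A'}=\sum_A\mathbf 1_AU_{A,A'}$, summed over the bricks in $\mathcal A_j$. With $K$ from Lemma B.3, set
$$\hat P_{j+1}(A')=\sum_{A\in\mathcal A_j}\omega(A'\mid A)\hat P_j(A)+\frac1n\sum_{i=1}^nU_{A'}(x_i)\cdot r(x_i)\,\mathbf 1\{|r(x_i)|\le K\rho_j^\alpha\}.$$
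5. Call an atom a *leaf* if its cube is unoccupied or its level is $j_*$. Return the normalized positive part of $\tilde p=\sum_{\rm leaves}\hat P_j(A)\,\omega(\cdot\mid A)$, or any density if that part is zero.

Let $W^{(j)}=\sum_Q\min\{p(Q),1/n\}$, summed over the cubes of level $j$, and define
$$\Phi_n(p)=\sup_{j\ge0}\ \rho_j^{2\beta}\,W^{(j)}\ \ge\ W_n(p)\ \ge\ 1/n.$$
Without scores, $\rho_j^{2\beta}$ is a squared bias and $W^{(j)}$ a variance, and they add. With scores they multiply.

**Proposition 3.3.** *If $p\in\mathcal P_\beta$ and $p\le\Lambda$, then Algorithm 1 satisfies $\mathbb EH^2(\hat p,p)\lesssim\ell^C\Phi_n(p)$.*

**Proposition 3.4.** *Under the same assumptions, $\Phi_n(p)\lesssim\ell^C(R_n(p)+W_n(p))$.*

*Proofs.* See Appendices B.2 and B.3. ∎

### 3.4 The Residual Score Identity

We now turn to diffusion samplers and assume that $s$ is 1-Lipschitz. Let $X\sim p$ and $Y_v=X+\mathsf B_v$, where $\mathsf B$ is a Brownian motion. The Ornstein–Uhlenbeck process of [1] is $e^{-t}Y_{e^{2t}-1}$, and this change of variables preserves blending weights. Tweedie's formula and the TSI read
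$$s_v(y)=\mathbb E[(X-y)/v\mid Y_v=y]=\mathbb E[s(X)\mid Y_v=y].$$

Given a 1-Lipschitz pilot field $b$, a point $y$ and $0<v\le\frac12$, consider
$$dZ_t=\Big(b(Z_t)+\frac{y-Z_t}{v}\Big)dt+\sqrt2\,d\mathsf B_t,\qquad Z_0=x.$$
Define
$$\mu=\lim_{t\to\infty}\mathbb EZ_t^x,\qquad u(x)=\int_0^\infty(\mathbb EZ_t^x-\mu)\,dt,\qquad G=\frac{Du}{v}.$$
These objects depend on $(b,y,v)$ and not on the target.

**Lemma 3.5 (Residual Score Identity).** *The gate $G$ is continuous, $\|G\|_{\rm op}\le2$, and*
$$\boxed{\,s_v(y)=\frac{\mu-y}{v}+\mathbb E\big[G(X)\,(s(X)-b(X))\mid Y_v=y\big].}\tag{3.5}$$

*Proof.* See Appendix A. ∎

For $b(x)=b_0-\mathsf Hx$ we have $G=(I+v\mathsf H)^{-1}$, and the signal averaged in (3.5) is $Gs(x)+(I-G)(x-y)/v$. This is the TSI for $\mathsf H=0$, a scalar blend as in [1] for scalar $\mathsf H$, and a matrix gate as in [2] in general. For $b=s$ the signal is constant.

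### 3.5 Optimal diffusion samplers

Let $w_i=\exp(-|x_i-y|^2/2v)$ and $S=\sum_iw_i$. The self-normalized importance sampling (SNIS) estimators are
$$\hat s_{\rm TWD}=\frac1S\sum_iw_i\frac{x_i-y}{v},\qquad\hat s_{\rm TSI}=\frac1S\sum_iw_is(x_i).$$
Now choose any 1-Lipschitz $b$ with $[b]\le1$ and $b=s$ on the pilot block, and set
$$\hat s_{\rm RSI}=\frac{\mu-y}{v}+\frac{1}{\max(1,S)}\sum_iw_i\,G(x_i)\big(s(x_i)-b(x_i)\big).$$

**Algorithm 2 (Reverse sampling with an estimator $\hat s_v$).**

1. Draw $\hat Y_0$ from $\frac1n\sum_i\mathcal N(x_i,\frac12I)$. This is the exact output of the Tweedie dynamics run down to $v=\frac12$.
2. Solve $d\hat Y_t=\hat s_{1/2-t}(\hat Y_t)\,dt+d\mathsf B_t$ on $[0,\frac12]$.
3. Return $\hat Y_{1/2}$.

Write $\eta(x)=(1+np(x))^{-1/d}$ and $I_a(p)=\int\eta^ap$.

**Theorem 3.6 (No logarithmic loss).** *Let $\beta\ge2$, and let $p\in\mathcal P_\beta$ have a 1-Lipschitz score. Algorithm 2 with $\hat s_{\rm RSI}$ satisfies*
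$$\mathbb EH^2(\hat p,p)\lesssim I_{2\beta}(p)+I_d(p)\lesssim R_n(p)+W_n(p).$$
*If $2\beta<d$, the term $W_n(p)$ can be omitted.*

**Theorem 3.7 (Optimality of the simple blend).** *Let $\beta=2$ and $p\in\mathcal P_2$, so that the only assumption is that $s$ is 1-Lipschitz. Run Algorithm 2 with $\lambda\hat s_{\rm TWD}+(I-\lambda)\hat s_{\rm TSI}$. The weight $\lambda(y,v)$ may be any measurable, data-dependent scalar or matrix with $\|\lambda\|\le K_0v$. Then, with constants that also depend on $K_0$,*
$$\mathbb EH^2(\hat p,p)\lesssim I_4(p)\lesssim R_n(p)\quad(d\ge5),\qquad\mathbb EH^2(\hat p,p)\lesssim W_n(p)\log^2n\quad(d\le4).$$

*Proofs.* See Appendices B.6 and B.7. ∎

We have $I_a(q)\lesssim I_a(p)$ on $\mathcal U(p)$. Suppose that $2\beta<d$, $n\ge n_0$, and both $[s]$ and the Lipschitz constant of $s$ are at most $\frac12$. Then Proposition 3.2 gives $\mathfrak M_n(p)\asymp R_n(p)$, and these samplers attain it up to a constant.

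**Remark.** The condition on $\lambda$ holds with $K_0=2$ for the weight that minimizes the SNIS estimate of the posterior variance of the blended signal, which is the objective of [1, Appendix D]. Indeed, let $\bar s$ and $\bar x$ be the centered scores and locations in $L^2(w_i/S)$. Writing variances as sums over pairs gives $\|\bar s\|\le\|\bar x\|$, so
$$|\lambda|\le\frac{\|\bar s\|}{\|\bar s-\bar x/v\|}\le\frac v{1-v}.$$
The condition also holds for the Hessian gates of [2]. The rule with squared importance weights in [1] is covered once it is capped at $K_0v$.

### 3.6 Application to Bayesian inverse problems

A learned prior serves every likelihood, however sharp.

**Corollary 3.8.** *Let an observation $O$ be generated from $X\sim p$ by any Markov kernel. Then*
$$\mathbb E_OH^2\big(\hat p(\cdot\mid O),p(\cdot\mid O)\big)\le4H^2(\hat p,p).$$

*Proof.* The joint laws of $(X,O)$ under $p$ and $\hat p$ are at distance $H(\hat p,p)$. Replacing the $O$-marginal of the second by that of the first moves it by at most $H(\hat p,p)$. Apply the triangle inequality. ∎

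## 4. Results

We evaluate the bounds on three families of targets.

### 4.1 Thin manifolds

**Corollary 4.1.** *Fix $A,k\ge1$. Suppose that $[s]\le\frac12$, $p\le n^A$, and $p(M)\ge1-1/n$ for some set $M$. For $(An)^{-1/k}\le\rho\le1$, suppose that $p(B(x,\rho))\le A\rho^k$ for all $x$ and $p(B(x,\rho))\ge\rho^k/A$ for $x\in M$. Then, for large $n$ and with constants that also depend on $A$ and $k$,*
$$n^{-2\beta/k}\lesssim\mathfrak M_n(p)\lesssim\big(n^{-2\beta/k}+n^{-1}\big)\log^Cn,\qquad\mathfrak M_n^0(p)\gtrsim n^{-2\beta/(2\beta+k)}.$$

*Proof.* On $M$ we have $h_n\asymp n^{-1/k}$. At most $3^dA$ unit cubes meet $M$, so $W_n\lesssim1/n$. Apply Theorem 3.1, and Proposition 3.2(b) with $h=(An)^{-1/(2\beta+k)}$. ∎

An example is $p\propto\exp(-V-|F|^2/\varepsilon^2)$. Here $V$ is bounded with $[\nabla V]\le\frac12$, and $F:\mathbb R^d\to\mathbb R^{d-k}$ is a proper polynomial map of degree less than $\beta/2$ with a nonempty regular zero set. The width $\varepsilon$ may be any fixed power of $n$ below $n^{-1/k}$. Algorithm 1 is told none of $F$, $V$ and $k$.

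### 4.2 Low temperatures

Let $p\propto e^{-V/\tau}$ with $[\nabla V]\le1$ and $\tau\le1$. Suppose that $p\le n^A$ and $p([0,1]^d)\ge1-1/n$. After dilation by $\tau^{-1/\beta}$ we have $W^{(j)}\lesssim\min\{1,\tau^{-d/\beta}\rho_j^{-d}/n\}$. Proposition 3.3 gives
$$\mathbb EH^2(\hat p,p)\lesssim_A\big(\tau^{-d/\beta}/n\big)^{\min(1,2\beta/d)}\log^Cn .$$
The dependence on temperature is polynomial, although the Poincaré constant of $p$ may be exponential in $1/\tau$.

### 4.3 The exact rate for sub-Gaussian targets

**Corollary 4.2.** *Let $\beta\ge2$, $\sigma\ge\sigma_0(d,\beta)$ and $\bar n=n/\sigma^d\ge2$. Consider all $p\in\mathcal P_\beta$ with a 1-Lipschitz score and $\mathbb Ee^{|X|^2/\sigma^2}\le2$. Over this class,*
$$\inf_{\hat p}\sup_p\ \mathbb EH^2(\hat p,p)\ \asymp\ \bar n^{-2\beta/d}+\frac{(\log\bar n)^{d/2}}{\bar n}.$$
*Without scores, the minimax risk is at least $c\,\bar n^{-2\beta/(2\beta+d)}$.*

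*Proof.* For $\theta=2\beta/d<1$, Hölder's inequality gives $I_{2\beta}\le n^{-\theta}\int p^{1-\theta}\lesssim\bar n^{-\theta}$. Splitting at radius $\sigma\sqrt{\log\bar n}$ gives $I_d\le\int\min(p,1/n)\lesssim(\log\bar n)^{d/2}/\bar n$. Also $I_{2\beta}\le I_d$ when $2\beta\ge d$. Theorem 3.6 now gives the upper bound.

For the lower bounds, fix a smooth $\chi$ with $\chi(t)\asymp t$ on $[0,\infty)$, $\chi=1$ on $[1,2]$, and $\chi(t)=t$ for $t\ge3$. Put $L=\log\bar n$ and
$$p\propto\exp\{-L\chi(|x|^2/(La^2\sigma^2))\}.$$
For a small constant $a$ we have $\mathbb Ee^{|X|^2/\sigma^2}\le\frac32$. Derivatives of $\log p$ of each fixed order at least two are $O(\sigma^{-2})$. Hence $\mathcal U(p)$ lies in the class.

Since $p\lesssim\sigma^{-d}$, we have $h_n\gtrsim\bar n^{-1/d}$ everywhere. On an annulus of volume $\asymp\sigma^dL^{d/2}$ we have $s=0$ and $p\asymp1/n$, so $h_n\gtrsim1$ there. Apply Proposition 3.2(a) with $h=h_n$, and (b) with $h=c\,\bar n^{-1/(2\beta+d)}$. ∎

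## 5. Discussion

Fix $\sigma$ in Corollary 4.2. Hellinger error $\varepsilon$ requires at least of order $\varepsilon^{-d/\beta}\cdot\varepsilon^{-2}$ unlabelled references. With scores, of order $\varepsilon^{-d/\beta}+\varepsilon^{-2}\log^{d/2}(1/\varepsilon)$ are necessary and sufficient. The first term places about one reference in each resolution cell, and the second pays for the coarse weights. This makes precise the division of labor between the two identities that was observed in [1].

Scores do not remove the curse of dimensionality. For $\beta=2$ the exponents $4/d$ and $4/(d+4)$ differ by $16/(d(d+4))$. This agrees qualitatively with the fading advantage in the dimension sweep of [1].

There are two further limitations. When $W_n$ dominates $R_n$, Theorem 3.1 leaves a gap at individual targets, although the term is necessary at some of them. Also, Algorithm 1 relies on semialgebraic decompositions, and we make no claim that it is practical.

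## 6. Conclusion and Future Work

A score-labelled reference set determines its target down to the spacing of the references. This holds for thin and multimodal targets, and for Lipschitz scores it is achieved by reverse diffusion. It remains open whether a diffusion sampler attains Theorem 3.1 for stiff targets, and what replaces $W_n$ when the barriers are low enough for scores to determine the mode weights.

## Appendix A. Derivation of the Residual Score Identity

The drift $f(x)=b(x)+(y-x)/v$ satisfies $\langle f(x)-f(x'),x-x'\rangle\le-|x-x'|^2/(2v)$. Synchronous coupling therefore gives
$$|\mathbb EZ_t^x-\mathbb EZ_t^{x'}|\le e^{-t/2v}|x-x'|.$$
By the Markov property, $\mathbb EZ_t^x$ converges exponentially fast, locally uniformly in $x$, to a constant $\mu$. Hence $u$ is well defined and $2v$-Lipschitz.

Integrating Kolmogorov's backward equation in time gives $\Delta u+Du\,f=\mu-x$ in the sense of distributions. In particular $\Delta u$ is locally bounded, so $u\in C^1$.

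Let $\pi$ be the density of $X$ given $Y_v=y$. It has Gaussian decay, and $\nabla\log\pi=s+(y-x)/v$. Testing the equation against $\pi$ yields
$$\mu-\int x\,\pi=\int Du\,(f-\nabla\log\pi)\,\pi=-\int Du\,(s-b)\,\pi .$$
Substituting into Tweedie's formula proves (3.5). ∎

## Appendix B. Proofs

### B.1 Auxiliary results for Theorem 3.1

A set has *bounded complexity* if it is a Boolean combination of boundedly many polynomial inequalities of bounded degree. The coefficients are unrestricted. We use the following form of the L-regular decomposition [21], whose uniformity in families is proved in [22, Section 1].

> Up to a null set, a bounded set of bounded complexity in $\mathbb R^d$, $d\ge2$, is a disjoint union of boundedly many cells. In suitable orthonormal coordinates, each cell is $\{(x',x_d):x'\in S',\ f(x')<x_d<g(x')\}$. Here $S'$ is open, $f<g$ are $C^1$ with bounded Lipschitz constants, and $S'$ and the graphs of $f,g$ have bounded complexity. All bounds depend only on $d$ and the initial complexity.

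A *brick of scale $\rho$* is an open set $A$ of bounded complexity, with widths $a_1,\dots,a_d\in(0,\rho]$, that has two properties. Put $M_A(t)=\prod_i\max(1,a_i/t)$.

- **(P1)** There is a $C^1$ diffeomorphism $\Gamma:(0,1)^d\to A$ with $\|D\Gamma\|\lesssim\rho$ and $|\det D\Gamma|\asymp\prod_ia_i$.
- **(P2)** For every $t>0$, the set $A$ is covered by $\lesssim M_A(t)$ balls of radius $t$. Every such ball contains a fraction $\lesssim1/M_A(t)$ of the volume of $A$.

Pulling back by $\Gamma$ has two consequences. A function with gradient $O(1)$ on $A$ has oscillation $O(\rho)$ there. A measure on $A$ whose log-density has bounded oscillation has Poincaré constant $O(\rho^2)$.

**Lemma B.1 (Bricks).** *Let $S$ have bounded complexity and diameter at most $\rho$, and let $0<\delta\le\frac12$. Then $S$ contains $\lesssim\log^{d-1}(1/\delta)$ disjoint bricks of scale $\rho$, and the remainder has volume $\lesssim\delta\rho^d$.*

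*Proof.* For $d=1$ the bricks are intervals. For $d\ge2$, take a cell as above. Discard the part where $g-f\le\delta\rho$, which has volume $\lesssim\delta\rho^d$. Split the rest of $S'$ into $O(\log(1/\delta))$ sets on which $a_d/2<g-f\le a_d$, with $a_d=2^{-i}\rho$. These sets have bounded complexity.

Apply the induction hypothesis to each of them. The parts of the cell above the remainders have total volume $\lesssim\sum_i2^{-i}\rho\cdot\delta\rho^{d-1}$. Above a brick $A'$ with chart $\Gamma'$, take the set $A$ with chart
$$\Gamma(z,t)=\big(\Gamma'(z),\ ((1-t)f+tg)(\Gamma'(z))\big).$$
This satisfies (P1).

Above the part of $A'$ in a ball of radius $t$, the set $A$ has height $\lesssim t+a_d$, because $f$ is Lipschitz. Each vertical fiber meets a ball of radius $t$ in length at most $\min(2t,a_d)$. These two facts give (P2) by induction. ∎

From now on $\delta=1/(\Lambda n^2)$, so $\log(1/\delta)\le2\ell$.

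**Lemma B.2 (Slices).** *Let $S$ be a subset of a unit cube with bounded complexity. Suppose that $[\nabla\varphi]\le1$, $p\le\Lambda$, and $|s-\nabla\varphi|\lesssim1$ on $S$. From $S$, $\varphi$ and $\delta$ one can construct $\lesssim\ell^d$ disjoint sets $T\subset S$ of bounded complexity. On each, $\varphi$ and $\log p$ have bounded oscillation, and $p(S\setminus\bigcup T)\lesssim n^{-2}$.*

*Proof.* Let $P$ be the Taylor polynomial of $\varphi$ of degree less than $\beta$ at the center of the cube, so $|\varphi-P|\lesssim1$ on the cube. Apply Lemma B.1 to $S$. The remainder has mass $\lesssim\Lambda\delta=n^{-2}$.

On each brick $A$, the function $\log p-\varphi$ has bounded oscillation by (P1), and hence so does $\log p-P$. Take the slices
$$T=\{x\in A:\ i\le\sup\nolimits_AP-P(x)<i+1\},\qquad0\le i<\lceil\log(1/\delta)\rceil .$$
On the rest of $A$ we have $p\lesssim\delta\sup_Ap\le n^{-2}$. ∎

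**Lemma B.3 (Certified sets).** *For each dyadic cube $Q$ of side $\rho\le1$, the pilot block determines a set $S_Q\subset Q$ of bounded complexity, empty if $Q$ is unoccupied, such that for a constant $K$,*
$$|r|\le K\rho^\alpha\ \text{ on }S_Q,\qquad\mathbb E\,p(Q\setminus S_Q)\lesssim\ell\min\{p(Q),1/n\}.$$

*Proof.* Let $J$ be the dimension of the space of polynomials of degree less than $\alpha$. If $Q$ contains fewer than $J$ pilot points, put $S_Q=\emptyset$. This case contributes $p(Q)\,\mathbb P(\mathrm{Bin}(n,p(Q))<J)\le J/n$ to the expectation.

Otherwise choose $J$ pilot points in $Q$ that maximize the absolute Vandermonde determinant, which is almost surely nonzero. Let $L_1,\dots,L_J$ be their Lagrange polynomials, and put
$$S_Q=\{x\in Q:\max_i|L_i(x)|\le1\}.$$
By Cramer's rule, $S_Q$ contains every pilot point in $Q$. The set defined by a fixed $J$-tuple is independent of the other pilot points. So this case occurs together with $p(Q\setminus S_Q)>t$ with probability at most $n^J(1-t)^{n-J}$. Integrating the minimum of this bound and one gives $O(\log n/n)$. The bound $p(Q)$ is trivial.

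On $Q$, the field $r$ is within $O(\rho^\alpha)$ of a polynomial of degree less than $\alpha$. Since $r$ vanishes at the chosen points, the polynomial is $O(\rho^\alpha)$ at those points. By Lagrange interpolation it is $O(\rho^\alpha)$ on $S_Q$. ∎

### B.2 Proof of Proposition 3.3

**Step 1: preliminary bounds.** Let $\Omega$ be the union of the slices. Lemmas B.2 and B.3 give $\mathbb E\,p(\Omega^c)\lesssim\ell W_n$. Define the auxiliary density $\nu=\sum_Tp(T)\,\omega(\cdot\mid T)$. Then $\nu\asymp p$ on $\Omega$, and $\nu(\cdot\mid A)=\omega(\cdot\mid A)$ for every atom $A$.

The following hold at each level $j$.

- Each active cube contains $\lesssim\ell^C$ atoms.
- The remainders have total mass $\lesssim n\ell^C\Lambda\delta=\ell^C/n$.
- The expected number of occupied cubes is at most $nW^{(j)}$.
- The expected mass of the unoccupied cubes is at most $W^{(j)}$.

Let $r_j=r\,\mathbf 1\{|r|>K\rho_j^\alpha\}$. On $\Omega$ we have $|r|\le K$, and Lemma B.3 gives $\mathbb E\,p(|r|>K\rho_i^\alpha)\lesssim\ell W^{(i)}$. Splitting according to the size of $|r|$,
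$$\rho_j^2\,\mathbb E\int_\Omega|r_j|^2p\ \lesssim\ \ell\sum_{i\le j}\rho_j^2\rho_i^{2\alpha}W^{(i)}\ \le\ \ell\sum_{i\le j}4^{i-j}\Phi_n\ \lesssim\ \ell\,\Phi_n.\tag{B.1}$$

**Step 2: the masses of the atoms.** Put
$$e_j^2=\mathbb E\sum_{A\in\mathcal A_j}\frac{(\hat P_j(A)-p(A))^2}{\nu(A)}.$$
Binomial variances give $e_0^2\lesssim\mathbb E|\mathcal A_0|/n\lesssim\ell^C\Phi_n$.

Fix $A'\in\mathcal A_{j+1}$. It is covered by the atoms of level $j$ that lie in its slice and its parent cube. At most one of these, $A^*$, is a remainder.

For a brick $A$, the Poincaré inequality bounds the left side of (3.3) by $C\rho_j\,\omega(A\cap A')^{1/2}\|\nabla\psi\|_{L^2(A,\omega)}$. Hence $\int_A|U_{A,A'}|^2\omega\lesssim\rho_j^2\,\omega(A\cap A')$. Since $p/\omega$ is constant on the slice up to a bounded factor,
$$\int|U_{A'}|^2p\lesssim\rho_j^2\,\nu(A').\tag{B.2}$$
Summing (3.4) over the bricks gives
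$$p(A')=\sum_{A\in\mathcal A_j}\omega(A'\mid A)\,p(A)+\int U_{A'}\cdot r\,p+\epsilon_{A'},\qquad|\epsilon_{A'}|\lesssim\nu(A^*\cap A').$$

The error $\hat P_{j+1}(A')-p(A')$ therefore has four parts. We bound each in the norm defining $e_{j+1}$.

*Inherited error.* For any numbers $z_A$, the Cauchy–Schwarz inequality gives
$$\sum_{A'}\frac1{\nu(A')}\Big(\sum_A\frac{\nu(A\cap A')}{\nu(A)}z_A\Big)^2\le\sum_A\frac{z_A^2}{\nu(A)}.$$
So this part has norm at most $e_j$.

*Sampling error.* Condition on the pilot block. By (B.2), the average in step 4 of the algorithm has variance $\lesssim\rho_j^{2\beta}\nu(A')/n$. The squared norm is $\lesssim\rho_j^{2\beta}\,\mathbb E|\mathcal A_{j+1}|/n\lesssim\ell^C\Phi_n$.

*Truncation error.* Let $Q$ be the parent cube of $A'$. By (B.2),
$$\frac{\big(\int U_{A'}\cdot r_j\,p\big)^2}{\nu(A')}\lesssim\rho_j^2\int_{Q\cap\Omega}|r_j|^2p .$$
Each $Q$ occurs for $\lesssim\ell^C$ atoms $A'$. By (B.1), the squared norm is $\lesssim\ell^C\Phi_n$.

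*Remainder error.* We have $\sum_{A'}\epsilon_{A'}^2/\nu(A')\lesssim\sum_{A'}\nu(A^*\cap A')\lesssim\ell^C/n$.

Thus $e_{j+1}\le e_j+C(\ell^C\Phi_n)^{1/2}$. Since $j_*\lesssim\ell$, we obtain $e_j^2\lesssim\ell^C\Phi_n$ for all $j\le j_*$.

**Step 3: the density on the leaves.** The leaves partition $\Omega$ up to a null set. Let $g=p/\nu$, so that $g\asymp1$, and $\nabla g=gr$ on each brick. On a leaf $A$ of level $j$,
$$\int_A\frac{(\tilde p-p)^2}{\nu}=\frac{(\hat P_j(A)-p(A))^2}{\nu(A)}+\int_A\Big(g-\frac{p(A)}{\nu(A)}\Big)^2\nu .$$
The first terms have total expectation at most $\sum_je_j^2$. The second term is $\lesssim p(A)$ for a remainder. For a brick it is $\lesssim\rho_j^2\int_A|r|^2p$, by the Poincaré inequality.

For $j<j_*$ the leaves lie in unoccupied cubes. By (B.1), the bricks among them contribute $\lesssim\rho_j^{2\beta}W^{(j)}+\ell\Phi_n$ in expectation. At level $j_*$ they contribute $\lesssim\rho_{j_*}^2\le1/n$. Adding the mass of $\Omega^c$,
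$$\mathbb E\int\big(\sqrt{\tilde p_+}-\sqrt p\big)^2\lesssim\ell^C\Phi_n .$$
Normalizing $\sqrt{\tilde p_+}$ in $L^2$ at most doubles its distance to $\sqrt p$. ∎

### B.3 Proof of Proposition 3.4

At most $nW_n$ unit cubes have $p(Q)>1/n$. In each, apply Lemma B.2 with $S=Q$ and $\varphi=\log p$, and then apply Lemma B.1 to every slice. This gives disjoint bricks, at most $D\lesssim\ell^C$ per unit cube. On each, $\log p$ has bounded oscillation. The mass outside them is $\lesssim\ell^CW_n$.

Since $W^{(j)}\le1$, the supremum defining $\Phi_n$ is attained at some $j$. Put $\rho=\rho_j$. By (P2) and the subadditivity of $t\mapsto\min(t,1/n)$,
$$W^{(j)}\lesssim\ell^CW_n+\sum_A\min\{p(A),M_A(\rho)/n\}.\tag{B.3}$$

If at most $2\beta$ widths of $A$ exceed $\rho$, then $M_A(\rho)\lesssim\rho^{-2\beta}$. Such bricks contribute $\lesssim\rho^{-2\beta}\ell^CW_n$ to (B.3).

Every other brick has at least $\kappa=\lfloor2\beta\rfloor+1$ widths exceeding $\rho$. For every $i\ge0$ it therefore satisfies
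$$M_A(\rho_{j+i})\ge2^{i\kappa}M_A(\rho).$$
Call a cube $Q$ of level $j+i$ *light* if its concentric triple has mass at most $1/n$, and *heavy* otherwise. Let $m_{\rm L}$ be the mass of the light cubes, and $N_{\rm H}$ the number of heavy cubes.

On light cubes $h_n\ge\rho_{j+i}$. Each heavy cube is equal or adjacent to a cube of mass greater than $3^{-d}/n$. Using the maximality of $j$, we get
$$\rho_{j+i}^{2\beta}\,m_{\rm L}\le R_n,\qquad N_{\rm H}/n\le9^dW^{(j+i)}\le9^d2^{2\beta i}W^{(j)}.$$

Bricks with at least half of their mass in light cubes contribute at most $2m_{\rm L}$ to the sum in (B.3). By (P2), each remaining brick meets $\gtrsim M_A(\rho_{j+i})$ heavy cubes. A cube meets at most $D$ bricks, so these bricks contribute
$$\lesssim2^{-i\kappa}DN_{\rm H}/n\lesssim D\,2^{-i(\kappa-2\beta)}W^{(j)}.$$

Since $\kappa>2\beta$, we can choose $i$ with $2^i\lesssim\ell^C$ so that this term is absorbed by the left side of (B.3). Multiplying by $\rho^{2\beta}$ gives $\Phi_n\lesssim\ell^CW_n+2^{2\beta i}R_n$. ∎

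### B.4 Proof of Proposition 3.2

**Packing.** Take a maximal disjoint family of balls $B(z_a,h_a/20)$, where $h_a=h(z_a)$. Since $h$ is 1-Lipschitz, the balls $B(z_a,h_a/4)$ cover $\mathbb R^d$.

If two of the balls $B_a=B(z_a,h_a/2)$ meet, their radii differ by a factor of at most three. Comparing volumes shows that each $B_a$ meets boundedly many others. So the $B_a$ split into boundedly many disjoint families. One of these has a finite subfamily, which we keep, with
$$\sum_ah_a^{2\beta}\,p(B(z_a,h_a/4))\gtrsim\int h^{2\beta}p .$$

**Alternatives.** Fix a smooth $0\le\psi\le1$ that equals one on $B(0,\frac14)$ and is supported in $B(0,\frac13)$. For a small constant $\zeta$ and signs $\xi_a$, put
$$f_a=\zeta h_a^\beta\,\psi\Big(\frac{\cdot-z_a}{h_a}\Big),\qquad\bar q_\xi=p\Big(1+\sum_a\xi_af_a\Big),\qquad Z_\xi=\int\bar q_\xi,\qquad q_\xi=\frac{\bar q_\xi}{Z_\xi}.$$
Derivatives of order $i$ of $\log(1\pm f_a)$ are $O(\zeta h_a^{\beta-i})$, and the supports are disjoint. Hence $q_\xi\in\mathcal U(p)$. Also $\Sigma:=\sum_a\int f_a^2p\gtrsim\int h^{2\beta}p$.

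**Testing one sign.** Let $\xi$ and $\xi'$ differ only at $a$. Outside $B_a$ the scores coincide, and the densities have the constant ratio $1+O(h_a^\beta p(B_a))$.

In case (a), the laws of one labelled observation are within $O(p(B_a))$ in total variation. For small $c_0$ this is at most $\min(\frac12,C/n)$. In case (b), the laws of one location have $\chi^2$-divergence $\lesssim h_a^{2\beta}p(B_a)\le1/n$. In both cases the laws of the whole data set have total variation distance at most $1-c$.

**Conclusion.** We have $\int_{B_a}(\sqrt{\bar q_\xi}-\sqrt{\bar q_{\xi'}})^2\ge\int f_a^2p$. For uniformly random signs, Assouad's argument [24], applied on each $B_a$, gives
$$\mathbb E\int\big(\sqrt{\hat p}-\sqrt{\bar q_\xi}\big)^2\ge c_1\Sigma,$$
with $c_1$ independent of $c_0$. A singular part of $\hat p$ only increases the loss. Finally,
$$\mathbb E\int\big(\sqrt{\bar q_\xi}-\sqrt{q_\xi}\big)^2\le\mathbb E(Z_\xi-1)^2=\sum_a\Big(\int f_ap\Big)^2\le c_0\Sigma .$$
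So $\mathbb EH^2(\hat p,q_\xi)\ge(c_1/2-c_0)\Sigma$. Take $c_0\le c_1/4$. ∎

### B.5 Auxiliary results for Theorems 3.6 and 3.7

Here $s$ is 1-Lipschitz, so
$$|\log p(x+z)-\log p(x)-s(x)\cdot z|\le|z|^2/2.\tag{B.4}$$
Integrating the resulting lower bound on $p(x+z)$ gives $p\le e^{-|s|^2/2}$.

**Lemma B.4.** *We have $I_d\le W_n$. For $0<a<d$, we have $\int(1+|s|^2)\eta^ap\lesssim_aI_a\lesssim_a\int h_n^a\,p$.*

*Proof.* The first claim follows from $\eta^dp\le\min(p,1/n)$.

Let $F=\eta^ap$. By (B.4), the ball $B(x,1)$ contains a ball of radius $\frac14$ on which $p\ge p(x)e^{|s(x)|/4-1/2}$. Hence
$$e^{(1-a/d)|s(x)|/4}F(x)\lesssim\int_{B(x,1)}F .$$
Integrating in $x$ proves the moment bound. It follows that half of $I_a$ comes from a set $\{|s|\le C_a\}$. On that set, (B.4) gives $p(B(x,\rho))\lesssim_ap(x)\rho^d$ for $\rho\le1$, so $h_n\gtrsim_a\eta$. ∎

Fix $v\le\frac12$. Let $\pi_y$ be the density of $X$ given $Y_v=y$, and let $m$ be its mode. We write $\pi_yg=\int g\,\pi_y$. Set
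$$N(y)=\mathbb ES=n(2\pi v)^{d/2}p_v(y),\qquad k_v(x)=\min\{1,(\eta(x)^2/v)^{d/2}\}.$$

**Lemma B.5.** *The posterior satisfies*
$$v^{-d/2}e^{-3|x-m|^2/4v}\lesssim\pi_y(x)\lesssim v^{-d/2}e^{-|x-m|^2/4v}.\tag{B.5}$$
*With $Y=Y_v$,*
$$\mathbb E\big[1\wedge N(Y)^{-1}\mid X\big]\lesssim k_v(X),\qquad\mathbb E\big[|Y-X|^2(1\wedge N(Y)^{-1})\mid X\big]\lesssim v(1+|s(X)|^2)k_v(X).\tag{B.6}$$

*Proof.* The Hessian of $-\log\pi_y$ lies between $1/2v$ and $3/2v$, which gives (B.5). Since $y=m-vs(m)$, we have $|y-x+vs(x)|\le\frac32|x-m|$. Therefore
$$\int\pi_y(x)\,dy\lesssim1,\qquad\int|y-x|^2\pi_y(x)\,dy\lesssim v(1+|s(x)|^2).$$
By Bayes' rule, for any $f\ge0$,
$$\mathbb E\Big[\frac{f(Y)}{N(Y)}\,\Big|\,X=x\Big]=\frac{\int f(y)\pi_y(x)\,dy}{np(x)(2\pi v)^{d/2}}.$$
Combine this with the trivial bounds $1$ and $dv$. ∎

**Lemma B.6.** *For fixed $y$, we have $\mathbb P(S<N/2)\le e^{-N/8}$. For $g\in L^2(\pi_y)$, the estimate $\hat g=\sum_iw_ig(x_i)/\max(1,S)$ satisfies*
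$$\mathbb E|\hat g-\pi_yg|^2\lesssim(1\wedge N^{-1})\,\pi_y|g|^2 .$$

*Proof.* Since $0\le w_i\le1$, we have $\mathbb Ee^{-S}\le e^{-(1-1/e)N}$. This gives the first claim, and also $\mathbb P(S-w_i<N/2)\le e^{1-N/8}$.

By Cauchy–Schwarz, $|\hat g|^2\le\sum_iw_i|g(x_i)|^2$, whose mean is $N\pi_y|g|^2$. This settles the case $N\le2$.

Let $N>2$. On $\{S\ge N/2\}$ the error is at most $\frac2N|\sum_iw_i(g(x_i)-\pi_yg)|$. The summands are independent and centered, so the second moment is at most $4\pi_y|g|^2/N$. On $\{S<N/2\}$, use the independence of $x_i$ and $S-w_i$. This event contributes $\lesssim(N+1)e^{-N/8}\pi_y|g|^2$. ∎

**Lemma B.7.** *Suppose that $\hat s_v(y)$ has linear growth in $y$, uniformly in $v$, for each data set. Let $(X,Y_\cdot)$ be independent of the data, and let $E$ be an event determined by $X$ and the data. Then Algorithm 2 satisfies*
$$\mathbb EH^2(\hat p,p)\lesssim I_d+\mathbb P(E^c)+\int_0^{1/2}\mathbb E\big[\mathbf 1_E|\hat s_v(Y_v)-s_v(Y_v)|^2\big]dv .$$

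*Proof.* At $v=\frac12$, the initial density has mean $p_v$ and variance at most $p_v^2/N$. Its expected squared Hellinger error is thus $\lesssim\int p_v(1\wedge N^{-1})\lesssim I_d$, by (B.6). By data processing, we may start the sampler from $p_{1/2}$ at this cost.

Fix the data. Let $P$ be the path law of the reversed process $Y$, which has drift $s_v$ [27], and let $\hat P$ be that of the sampler. Both drifts have linear growth, so the two laws are equivalent and Girsanov's theorem applies [26, Section 5.3].

Let $\mathcal E=\int|\hat s_v-s_v|^2dv$ along the path. Let $P'$ use the estimated drift until this integral reaches one, and the true drift afterwards. Then
$$H^2(P,P')\le\mathrm{KL}(P\|P')=\tfrac12\mathbb E_P(1\wedge\mathcal E).$$
The laws $P'$ and $\hat P$ agree on $\{\mathcal E<1\}$. Hence
$$H^2(P',\hat P)\le2P'(\mathcal E\ge1)\le4P(\mathcal E\ge1)+4H^2(P,P').$$
So $H^2(P,\hat P)\lesssim\mathbb E_P(1\wedge\mathcal E)$. Finally, $1\wedge\mathcal E\le\mathbf 1_{E^c}+\mathcal E\mathbf 1_E$. ∎

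The growth condition holds for $\hat s_{\rm RSI}$ by (3.5) and (B.5). It holds for the blend because $\|\lambda\|\le K_0v$.

### B.6 Proof of Theorem 3.6

**Step 1: the pilot.** Let $r=s-b$. Choose a unisolvent set for polynomials of degree less than $\alpha$ inside a unit half-ball. By continuity, there are small balls around its points such that $|P(0)|\lesssim\max_i|P(z_i)|$ for all these polynomials, whenever one point $z_i$ is taken from each ball.

Scale this configuration by $\rho\le1$ and place it at $x$, in the half-space $s(x)\cdot z\ge0$. By (B.4), each ball has mass $\gtrsim p(x)\rho^d$. If every ball contains a pilot point, Taylor expansion of $r$ at $x$ gives $|r(x)|\lesssim\rho^\alpha$. So $\mathbb P(|r(x)|>C\rho^\alpha)\lesssim e^{-cnp(x)\rho^d}$. It follows that
$$\mathbb E(1\wedge|r(x)|^2)\lesssim\eta(x)^{2\alpha},\qquad\mathbb P(|r(x)|>1)\lesssim\eta(x)^d.\tag{B.7}$$

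**Step 2: truncation.** We claim that
$$\pi_y(|r|\le1)\;\pi_y|r|^2\lesssim\pi_y(1\wedge|r|^2)+v^{d/2}.\tag{B.8}$$
Recall that $r$ is 2-Lipschitz. If $|r(m)|\le1$, then $|r|\le3$ on $B(m,1)$. By (B.5), the complement of this ball contributes $\lesssim e^{-c/v}\lesssim v^{d/2}$ to $\pi_y|r|^2$.

If $|r(m)|>1$, then $|r|\ge\frac12$ on $B(m,\frac14)$, so the right side of (B.8) is $\gtrsim1$. The left side is at most $\iint(1+2|x-x'|)^2\pi_y(x)\pi_y(x')\lesssim1$. This proves the claim.

**Step 3: integration over noise levels.** Take $E=\{|r(X)|\le1\}$. Then $\mathbb P(E^c)\lesssim I_d$ by (B.7). Condition on the pilot block, and apply (3.5) and Lemma B.6 with $g=Gr$. Using (B.8), (B.6) and (B.7) in turn,
$$\mathbb E\big[\mathbf 1_E|\hat s_{\rm RSI}-s_v|^2(Y_v)\big]\lesssim\mathbb E\Big[\big((1\wedge|r(X)|^2)+v^{d/2}\big)\big(1\wedge N(Y_v)^{-1}\big)\Big]\lesssim\int(\eta^{2\alpha}+v^{d/2})\,k_v\,p .$$
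Now $v^{d/2}k_v\le\eta^d$. Also $\int_0^{1/2}k_v\,dv$ is $\lesssim\eta^2$ for $d\ge3$, and $\lesssim\eta^d\log(e/\eta)$ for $d\le2$. Lemma B.7 gives the bound $I_{2\beta}+I_d$.

If $2\beta\ge d$, this is at most $2I_d\le2W_n$. If $2\beta<d$, it is at most $2I_{2\beta}\lesssim R_n$, by Lemma B.4. ∎

### B.7 Proof of Theorem 3.7

Let $\hat\pi=\sum_i(w_i/S)\delta_{x_i}$. Since $\|\lambda\|\le K_0v$, the error of the blend is $\lesssim|\hat\pi s-\pi_ys|+|\hat\pi x-\pi_yx|$. It suffices to bound $\Delta=|\hat\pi g-\pi_yg|$ for a 1-Lipschitz field $g$.

On $\{S\ge N/2\}$ we have both
$$\Delta\le\frac2N\Big|\sum_iw_i(g(x_i)-\pi_yg)\Big|\quad\text{and}\quad\Delta^2\le\frac2N\sum_iw_i|g(x_i)-\pi_yg|^2 .$$
By (B.5), $g$ has variance $O(v)$ under $\pi_y$. So this event contributes $\lesssim v(1\wedge N^{-1})$ to $\mathbb E\Delta^2$.

For the complementary event, let $D(x)=\min_i|x-x_i|$ and $\Theta=\sum_iw_ie^{|x_i-m|^2/8v}$. By (B.5), $\mathbb E\Theta\lesssim N$. Jensen's inequality and $S\ge e^{-D(y)^2/2v}$ give
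$$\hat\pi|x-m|^2\le8v\log(\Theta/S)\le8v\sqrt\Theta+4D(y)^2 .$$
At $y=Y=Y_v$ we therefore have
$$\Delta^2\lesssim v+v\sqrt\Theta+|Y-X|^2+D(X)^2 .$$

By (B.4) on a half-ball, $\mathbb P(D(x)>\rho)\le e^{-cnp(x)\rho^d}$ for $\rho\le1$. Take $E=\{D(X)\le1\}$. Then $\mathbb P(E^c)\lesssim I_d$ and $\mathbb E(1\wedge D(x))^4\lesssim\eta(x)^4$. Apply Cauchy–Schwarz with $\mathbb P(S<N/2)\le e^{-N/8}$, and add the contribution of $\{S\ge N/2\}$. This gives
$$\mathbb E[\mathbf 1_E\Delta^2\mid X,Y]\lesssim\big(v+\eta(X)^2+|Y-X|^2\big)\big(1\wedge N(Y)^{-1}\big).$$
By (B.6),
$$\mathbb E[\mathbf 1_E\Delta^2\mid X]\lesssim\big(\eta(X)^2+v(1+|s(X)|^2)\big)\,k_v(X).$$

For $d\ge5$, the integral over $v$ is $\lesssim(1+|s|^2)\eta^4$. Lemmas B.7 and B.4 complete the proof in this case.

For $d\le4$, the integral is $\lesssim(1+|s|^2)\eta^d\log(e/\eta)$. Intersect $E$ with $\{p(X)\ge1/n\}$, which increases $\mathbb P(E^c)$ by at most $2I_d$. On this set $|s|^2\le2\log n$ and $\log(e/\eta)\lesssim\log n$. The total is $\lesssim I_d\log^2n\le W_n\log^2n$. ∎

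## References

[1] A. Duston and T. Bui-Thanh, *Variance-reduced diffusion sampling via target score identity*, arXiv:2601.01594, 2026.

[2] A. Duston and T. Bui-Thanh, *Laplace–Fisher gate identities for optimal matrix-gated blended score estimation*, arXiv:2606.25169, 2026.

[3] V. De Bortoli, M. Hutchinson, P. Wirnsberger and A. Doucet, *Target score matching*, arXiv:2402.08667, 2024.

[4] K. Kahouli et al., *Control variate score matching for diffusion models*, preprint, 2025.

[5] J. M. Young, P. Cordero-Encinar, S. Reich, A. Duncan and O. D. Akyildiz, *Diffusion path samplers via sequential Monte Carlo*, arXiv:2601.21951, 2026.

[6] C. McDonald, K. Rojas, M. Tao and P. Bartlett, *Improving score-based sampling via affine post-processing*, arXiv:2610.04773, 2026.

[7] K. Oko, S. Akiyama and T. Suzuki, *Diffusion models are minimax optimal distribution estimators*, ICML, 2023.

[8] A. Wibisono, Y. Wu and K. Y. Yang, *Optimal score estimation via empirical Bayes smoothing*, COLT, 2024.

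[9] Z. Dou, S. Kotekal, Z. Xu and H. H. Zhou, *From optimal score matching to optimal sampling*, arXiv:2409.07032, 2024.

[10] C. Berenfeld, P. Rosa and J. Rousseau, *Estimating a density near an unknown manifold: a Bayesian nonparametric approach*, Ann. Statist., 52 (2024).

[11] F. Koehler, A. Heckett and A. Risteski, *Statistical efficiency of score matching: the view from isoperimetry*, ICLR, 2023.

[12] F. Koehler, H. Lee and T.-D. Vuong, *Efficiently learning and sampling multimodal distributions with data-based initialization*, COLT, 2025.

[13] B. Rotenberg, *Use the force! Reduced variance estimators for densities, radial distribution functions and local mobilities in molecular simulations*, J. Chem. Phys., 153 (2020).

[14] A. E. P. Durumeric et al., *Learning data efficient coarse-grained molecular dynamics from forces and noise*, arXiv:2407.01286, 2024.

[15] R. Assaraf and M. Caffarel, *Zero-variance principle for Monte Carlo algorithms*, Phys. Rev. Lett., 83 (1999).

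[16] C. J. Oates, M. Girolami and N. Chopin, *Control functionals for Monte Carlo integration*, J. R. Stat. Soc. B, 79 (2017).

[17] L. Mackey and J. Gorham, *Multivariate Stein factors for a class of strongly log-concave distributions*, Electron. Commun. Probab., 21 (2016).

[18] S. Heinrich, *Monte Carlo approximation of weakly singular integral operators*, J. Complexity, 22 (2006).

[19] D. Krieg and M. Sonnleitner, *Random points are optimal for the approximation of Sobolev functions*, IMA J. Numer. Anal., 44 (2024).

[20] P. Hall and A. Yatchew, *Nonparametric estimation when data on derivatives are available*, Ann. Statist., 35 (2007).

[21] K. Kurdyka, *On a subanalytic stratification satisfying a Whitney property with exponent 1*, in Real Algebraic Geometry, Lecture Notes in Math. 1524, Springer, 1992.

[22] K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math., 43 (2006).

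[23] N. Littlestone and M. Warmuth, *Relating data compression and learnability*, technical report, UC Santa Cruz, 1986.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[25] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang, *Sampling is as easy as learning the score*, ICLR, 2023.

[26] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

[27] U. G. Haussmann and E. Pardoux, *Time reversal of diffusions*, Ann. Probab., 14 (1986).
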